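# A Short Proof of the Weighted Regret Bound for Online Structured Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner can emphasise some observations over others by training on a weighted reservoir. Yao, Shi, Shen, Zhang and van den Hengel gave a regret bound for this approach. We prove their bound, with the same constants, by a single chain of inequalities that needs neither Jensen's inequality nor an inverse function. Their analysis takes the reservoir to preserve weighted means. Ours uses a weaker condition, which we show to be necessary and sufficient. Sampling with replacement satisfies it for all weights. The sampler without replacement named in their paper does not, and for that sampler the theorem is false for general weights. We show that it is nevertheless true for their time weights and reservoir size.

## 1 Introduction

A visual tracker must follow changes in appearance while remembering earlier views of its target. Yao *et al.* [1] address this by assigning weights to the examples, storing a weighted random sample of them, and running the dual solver OLaRank [3] over the sample at each iteration. Their main theorem compares the learner's expected loss with the weighted loss of any fixed predictor.

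The analysis raises two issues. First, the standard argument passes through a nonlinear function of the loss, although the conclusion is linear. Second, the sampling lemma of [1] (Appendix, Lemma 1) asserts that the reservoir of Efraimidis and Spirakis [5] preserves weighted means. This is false in general once the reservoir has two slots.

**Contribution** 1) We give a short, self-contained proof of the bound (Theorem 1). It covers every reservoir with the property asserted in [1], for arbitrary weights and reservoir sizes, and we verify that property directly for sampling with replacement. 2) We show that our condition on the reservoir cannot be weakened (Proposition 2). In particular, *the theorem of [1], read literally with the sampler of [5] and arbitrary weights, is false*, so some correction is unavoidable. 3) We prove the unchanged bound for that same sampler with weights $q^t$ and size $N\ge 2q^2/(q-1)^2$ (Proposition 3). This includes the values $q=1.8$ and $N=200$ used in [1].

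Section 2 contains the whole of the short proof. Section 3 and the Appendix concern only its scope.

### 1.1 Related work

Bounding regret by accumulated dual increase is due to Shalev-Shwartz and Singer [2, 4]. Bordes *et al.* [3] carried the method over to structured outputs, and the bound of [1] is based on [2, 3]. As we recall it, that argument first applies weak duality. It then uses the convexity of the progress function $\mu$ to apply Jensen's inequality, inverts $\mu$ piecewise, and bounds the inverse by a linear function. We keep weak duality and replace all the later steps by one completed square. Linear lower bounds on dual increase already occur in [4], so we claim a shorter derivation and no new duality principle. Of the appendix to [1], we have checked only the sampling lemma.

Efraimidis [6] explains that the sampler of [5] does not have inclusion probabilities proportional to the weights. Hentschel *et al.* [7] study related samplers with time decay. The reservoir in Section 2.2 is classical [8, 9]; see also [10]. The exchange argument in the Appendix is Yu's version [12] of an argument of Kochar and Korwar [11]. We know of no earlier statement of Propositions 2 and 3.

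## 2 Weighted Online Learning

In this section we fix the setting, describe the reservoir and the dual objective, and then prove the bound.

### 2.1 Weighted Risk

Fix examples $\mathbf z_1,\dots,\mathbf z_m$ and nonnegative weights $\lambda_1,\dots,\lambda_m$ with $Z_i=\sum_{k\le i}\lambda_k>0$ for every $i$. The loss is a hinge loss
$$\ell(\mathbf w,\mathbf z)=\max_y\,[g_{\mathbf z,y}(\mathbf w)]_+ ,$$
where $y$ ranges over finitely many competing labels and $g_{\mathbf z,y}$ is the margin violation. This covers binary, multiclass and structured prediction, with or without kernels. A tracking example $(\mathbf x,\mathbf y,\mathbf y')$ has the single violation
$$g(\mathbf w)=\Delta(\mathbf y,\mathbf y')-\langle\mathbf w,\Psi(\mathbf x,\mathbf y)-\Psi(\mathbf x,\mathbf y')\rangle,$$
with label cost $\Delta$ and feature map $\Psi$. The weighted risk is $C\sum_k\lambda_k\ell(\mathbf w,\mathbf z_k)+\Omega(\mathbf w)$, where $C>0$ and $\Omega\ge0$ is the regulariser.

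### 2.2 Reservoir and Optimisation

At iteration $i$ the reservoir $R_i=(\mathbf b_{i1},\mathbf b_{i2},\dots)$ has at most $N$ entries, taken from $\mathbf z_1,\dots,\mathbf z_i$ by a random rule that depends only on the weights. Sums over $j$ run over these entries. Expectations are over all the sampling, and examples are distinguished by their position in the stream.

Let $V_k$ be the total number of occurrences of $\mathbf z_k$ in $R_1,\dots,R_m$. All we require of the reservoir is
$$\mathbb E V_k\le N\sum_{i=k}^m\frac{\lambda_k}{Z_i}\qquad(1\le k\le m).\tag{1}$$
The mean preservation used in [1] says that $R_i$ holds $N\lambda_k/Z_i$ copies of $\mathbf z_k$ on average, for $k\le i$. It therefore gives (1) with equality.

**Proposition 1 (Sampling with Replacement).** *At iteration $i$, overwrite each of $N$ slots by $\mathbf z_i$ with probability $\lambda_i/Z_i$, independently of the past. Then $|R_i|=N$ for all $i$, and (1) holds with equality.*

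*Proof.* The first iteration fills every slot. A given slot holds $\mathbf z_k$ at iteration $i\ge k$ with probability $\frac{\lambda_k}{Z_k}\prod_{t=k+1}^i\frac{Z_{t-1}}{Z_t}=\frac{\lambda_k}{Z_i}$. ∎

**Dual Objective** The learner performs one update for each entry $\mathbf b_{ij}$, and $\mathbf w_{ij}$ denotes its predictor just before that update. Each entry has a block of multipliers $\alpha_{ij}^y\ge0$ with $\sum_y\alpha_{ij}^y\le C$, which is zero until the entry is visited. The dual objective is
$$D(\boldsymbol\alpha)=\inf_{\mathbf v}\Big\{\Omega(\mathbf v)+\sum_{i,j,y}\alpha_{ij}^y\,g_{\mathbf b_{ij},y}(\mathbf v)\Big\}.\tag{2}$$
For $\Omega(\mathbf v)=\|\mathbf v\|^2/2$, evaluating the infimum gives the quadratic SVM dual that OLaRank ascends.

An update may alter the current block and all earlier ones, and every change of $\boldsymbol\alpha$ counts as part of an update. A solver that reuses one block for repeated visits to an example is a special case, in which the later blocks stay zero.

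### 2.3 Regret Bound

**Theorem 1 (Weighted Regret Bound).** *Let the reservoir satisfy (1). Suppose that the update on each $\mathbf b_{ij}$ raises $D$ by at least $C\mu(\ell(\mathbf w_{ij},\mathbf b_{ij}))$, where*
$$\mu(x)=\frac1C\min(x,C)\Big(x-\frac12\min(x,C)\Big).$$
*Then every $\mathbf w$ satisfies*
$$\frac1m\sum_{i=1}^m\frac1N\,\mathbb E\Big[\sum_j\ell(\mathbf w_{ij},\mathbf b_{ij})\Big]\le\frac1m\sum_{i=1}^m\frac1{Z_i}\sum_{k=1}^i\lambda_k\ell(\mathbf w,\mathbf z_k)+\frac{\Omega(\mathbf w)}{CmN}+\frac C2.\tag{3}$$

*Proof.* Since $C\mu(x)=C(x-\frac C2)+\frac12[C-x]_+^2$, an update with loss $x$ raises $D$ by at least $C(x-\frac C2)$. Initially $D(\mathbf 0)=\inf\Omega\ge0$. Hence the final multipliers $\boldsymbol\alpha$ satisfy
$$C\sum_{i,j}\Big(\ell(\mathbf w_{ij},\mathbf b_{ij})-\frac C2\Big)\;\le\;D(\boldsymbol\alpha)\;\le\;\Omega(\mathbf w)+C\sum_kV_k\,\ell(\mathbf w,\mathbf z_k).$$
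For the second inequality, put $\mathbf v=\mathbf w$ in (2) and use $g_{\mathbf z,y}(\mathbf w)\le\ell(\mathbf w,\mathbf z)$, $\ell\ge0$ and $\sum_y\alpha_{ij}^y\le C$. There are at most $mN$ updates. Taking expectations, applying (1) and dividing by $CmN$ gives (3). ∎

The proof uses no convexity of $\Omega$, and nothing about OLaRank beyond feasibility and the assumed increase.

## 3 Tracking with Weights

The tracker of [1] samples without replacement, following [5]. For positive weights, $\mathbf z_k$ receives the key $u_k^{1/\lambda_k}$, where the $u_k$ are independent and uniform on $(0,1)$. Then $R_i$ consists of the $\min(i,N)$ examples with the largest keys so far. We call this the *key reservoir*.

### 3.1 Arbitrary Weights

**Proposition 2 (Necessity).**

*(a) If a reservoir violates (1), then (3) fails for some stream, some $C>0$ and some updates with the required dual increase.*

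*(b) For every $N\ge2$, there are weights, a stream and $C>0$ for which OLaRank on the key reservoir achieves the required dual increase but violates (3).*

The proof is in the Appendix. Thus (1) describes exactly the reservoirs for which Theorem 1 holds. For arbitrary weights, the reservoir of Proposition 1 restores the guarantee with the same number of slots.

### 3.2 Time Weights

With geometric weights, the key reservoir can be far from preserving means. For $q=1.8$, the newest example carries at least $4/9$ of the total weight but fills at most one of the $N$ slots. However, (1) concerns only the total number of visits, and the example collects these over later iterations.

**Proposition 3 (Geometric Weights).** *Let $\lambda_k=q^k$ with $q>1$, and let $N\ge2q^2/(q-1)^2$. Then the key reservoir satisfies (1) for every $m$.*

The proof is in the Appendix. For $q=1.8$ the condition is $N\ge11$. Substitution in Theorem 1 gives the following.

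**Corollary 1 (Time-Weighted Bound).** *Under the hypotheses of Proposition 3 and the dual increase assumption, (3) holds for the key reservoir. If $C=\sqrt{2B/(mN)}$ with $B>0$, its last two terms total at most $\sqrt{2B/(mN)}$ whenever $\Omega(\mathbf w)\le B$.*

As in the main theorem of [1], one example arrives per iteration. We make no claim about the key reservoir when several arrive in each frame.

## 4 Conclusion

The weighted regret bound follows from completing a square and evaluating the Lagrangian at the comparator. The reservoir enters only through the expected number of visits to each example. This identifies exactly when the bound is valid. It holds for all weights under sampling with replacement. For the key reservoir it fails in general, but holds for the time weights and reservoir size chosen in [1].

## Appendix: Proofs

**Proof of Proposition 2.** Take $w\in\mathbb R$, $\Omega(w)=w^2/2$, and one violation $g$ per example.

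(a) Suppose (1) fails at $k$. Give $\mathbf z_k$ the violation $g\equiv1$ and all other examples $g\equiv0$. At each visit to $\mathbf z_k$, set the new multiplier to $C$. This raises $D$ by $C\ge C\mu(1)$, and the other visits require no increase. At $w=0$, inequality (3) multiplied by $mN$ reads
$$\mathbb EV_k\le N\sum_{i=k}^m\frac{\lambda_k}{Z_i}+\frac{CmN}2,$$
which is false for small $C$.

(b) Take $m=N+1$, weights $(3N,1,\dots,1)$ and $C<1/(2mN)$, so that $Z_m=4N$. Give $\mathbf z_m$ the violation $1-w$ and all other examples $g\equiv0$. Then $D=\alpha-\alpha^2/2$ and the predictor is $w=\alpha$, where $\alpha\in[0,C]$ is the multiplier of $\mathbf z_m$.

If $\mathbf z_m$ is visited, the learner suffers loss $1$. The exact line search of OLaRank then sets $\alpha=C$, gaining $C-C^2/2=C\mu(1)$. All other updates have zero loss and leave $D$ unchanged, so the dual increase assumption holds.

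The reservoir $R_m$ omits exactly one example. By symmetry among the $N$ examples of weight $1$, it omits $\mathbf z_m$ with probability at most $1/N\le1/2$. The left side of (3) is therefore at least $1/(2mN)$. At $w=0$ the right side is
$$\frac1{4mN}+\frac C2<\frac1{2mN}.\qquad∎$$

In (b), the only example with nonzero loss is visited at most once, in the last iteration. The failure therefore does not depend on how the reservoir is treated before it fills, or on whether repeated visits share multipliers.

**Proof of Proposition 3.** Put $\rho=1/q$ and identify examples with their indices. The variables $T_l=-(\ln u_l)/q^l$ are independent exponentials of rate $q^l$, and the reservoir keeps the smallest ones.

Extend this family to all integers $l\le0$. The total weight of the indices $l\le i$ becomes $Z_i^\circ=q^i/(1-\rho)$. This is finite, so almost surely only finitely many of their $T_l$ lie below any given level. Let $R_i^\circ$ consist of the $N$ indices $l\le i$ with the smallest $T_l$. Fix $1\le k\le m$, and let $V_k^\circ$ count the $i\in\{k,\dots,m\}$ with $k\in R_i^\circ$.

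*Step 1: the extended stream.* Shifting all indices only rescales the joint law of the $T_l$. Hence $\Pr(k\in R_i^\circ)=\Pr(k-i\in R_0^\circ)$, and
$$\mathbb EV_k^\circ=\mathbb E|R_0^\circ\cap H|,\qquad H=\{k-m,\dots,0\}.$$

List the indices $l\le0$ as $J_1,J_2,\dots$ in increasing order of $T_l$. By memorylessness, each is drawn from the remaining indices in proportion to its weight. Condition on $J_1,\dots,J_{r-1}$ and let $S$ be the remaining weight. For remaining indices $h\in H$ and $l\notin H$ we have $q^h>q^l$, so
$$\frac{q^hq^l}{S(S-q^h)}\ge\frac{q^hq^l}{S(S-q^l)}.$$
The two sides are the conditional probabilities that $(J_r,J_{r+1})$ equals $(h,l)$ and $(l,h)$ respectively. Summing over such pairs and averaging gives $\Pr(J_r\in H)\ge\Pr(J_{r+1}\in H)$. Therefore
$$\mathbb EV_k^\circ=\sum_{r=1}^N\Pr(J_r\in H)\le N\Pr(J_1\in H)=N\sum_{i=k}^m\frac{q^k}{Z_i^\circ}.\tag{4}$$

*Step 2: removing the added indices.* Condition on $s=q^kT_k$, which is exponential with mean $1$. Define
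$$K=\#\{l\le0:T_l<T_k\},\qquad M_i=\#\{1\le l\le i:T_l<T_k\}.$$
Then $V_k-V_k^\circ$ counts the $i\in\{k,\dots,m\}$ with $N-K\le M_i<N$. Moreover
$$\mathbb E[K\mid s]\le\sum_{l\le0}sq^{l-k}=\frac{s\rho^k}{1-\rho}.$$

Given $s$, the nondecreasing process $(M_i)_{i\ge k}$ is independent of $K$. At each step it increases with probability at least $1-e^{-s}$, independently of its past. It thus spends an expected time of at most $1/(1-e^{-s})$ at any one value, and at most $K$ values are counted. Since $s/(1-e^{-s})\le1+s$,
$$\mathbb E[V_k-V_k^\circ]\le\frac{\rho^k}{1-\rho}\,\mathbb E[1+s]=\frac{2\rho^k}{1-\rho}\le N(1-\rho)\rho^k.\tag{5}$$
The last inequality is the hypothesis on $N$.

*Step 3: comparing the weights.* We have $Z_i\le Z_i^\circ$ for all $i$, and at $i=k$,
$$\frac{q^k}{Z_k}-\frac{q^k}{Z_k^\circ}=\frac{1-\rho}{1-\rho^k}-(1-\rho)\ge(1-\rho)\rho^k.$$
Adding (4) and (5) now gives $\mathbb EV_k\le N\sum_{i=k}^m q^k/Z_i$, which is (1). ∎
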